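# Real-Time Interday and Intraday Scheduling with a Bounded Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zacharias, Liu, and Begen (2022) assign appointment dates and times by filling each day from a fixed nested template. We ask whether the resulting loss is the price of promising times in advance or the price of the template. We study their single-provider queueing model with time-homogeneous walk-ins, nonconstant work per appointment, and finite moments of all orders. For Poisson requests, and more generally for demand that can be forecast with sublinear error, we construct a policy that quotes a date and a time at each request. Its discounted cost exceeds that of an ideal wait-list by at most a constant independent of the number of slots $n$ and of the demand volume. The policy books each day chronologically, at rates that are fractions with small denominators. Templates cannot match this guarantee. In an explicit instance, every template loses $\Omega(\sqrt n)$ at one demand level and $\Omega(n)$ at one of two others.

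**Keywords:** dynamic programming • discrete convexity • bounded regret • appointment scheduling

## 1. Introduction

A patient who requests an appointment expects to hear a date and a time. The provider must answer before knowing how many patients will share that day, although the best spacing of appointments depends on this number.

Zacharias et al. (2022), henceforth ZLB, formulate this joint problem as a dynamic program. Their heuristic, sequentially refinable intraday scheduling (SRIS), fixes once and for all the order in which a day's slots are given out. They compare it with reoptimized intraday scheduling (ROIS), which may revise all times the night before. The difference is computed instance by instance and is below 1% in their experiments with 32 slots.

SRIS thus makes two commitments. It commits to each patient's time, as the problem requires. It also commits to an order of slots, which the problem does not require. Which commitment causes the loss, and how does the loss grow with the size of the system?

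We show that the second commitment is the expensive one. Under Assumptions 1 and 2 below, all dates and times can be promised in real time at a bounded additive cost, for every session length and demand volume (Theorem 1). The standard deviation of daily demand may grow like any power of its mean below one. In an explicit instance, a fixed order of slots loses $\Omega(\sqrt n)$ even when tuned to the demand, and SRIS loses a fixed percentage of the optimal cost at some demand level (Theorem 2).

The upper bound comes from the slot grid. The long-run cost of a booking rate is nearly linear between consecutive fractions of small denominator. These fractions are farther apart than the error in a forecast of the remaining demand, so the scheduler can always choose a rate that hindsight would also have been willing to use.

We next review the literature and state the model. We then analyze the intraday cost, present the policy, and contrast it with templates. Proofs are in Appendix A.

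## 2. Related Literature

### 2.1. Intraday and Interday Scheduling

Zacharias and Yunes (2020) prove that the intraday cost is multimodular. Truong (2015) reduces the choice of dates to a wait-list problem, and ZLB combine the two results. Armony et al. (2019) and Zhou et al. (2021) find asymptotically optimal schedules for one session with a known number of patients. Erdogan and Denton (2013) treat one session with uncertain demand by stochastic programming.

### 2.2. Multimodularity and Regular Sequences

Rounding a cumulative rate gives the regular sequences whose optimality was established by Hajek (1985) and Altman et al. (2000). Hordijk and van der Laan (2003) prove convexity of the stationary waiting time in the rate. Gaujal et al. (2006) observe fractal behavior of optimal rates in a routing problem. We use these ideas and the rearrangement argument of Lorentz (1953).

### 2.3. Bounded Regret

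Arlotto and Gurvich (2019) and Vera and Banerjee (2021) obtain bounded regret in online allocation with finitely many types, by choosing actions that hindsight is unlikely to regret. With infinitely many types, regret can be logarithmic or polynomial; see Besbes et al. (2022), whose policy moves its threshold to a nearby gap in the type distribution. Our booking rules adapt this principle.

### 2.4. Positioning and Contribution

The bounded-regret results above have additive rewards. Here patients interact through a queue, and no finite set of actions is given. We reduce the queue to a separable cost with bounded error and construct action sets that shrink as the session fills. To our knowledge, Theorem 1 is the first published guarantee for the joint problem that is uniform in the size of the system.

## 3. Dynamic Programming Framework

### 3.1. Interday and Intraday Scheduling Model

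We use the model of ZLB with their Appendix B cost. The book starts empty, the horizon is infinite, and the discount factor is $\gamma\in(0,1)$. On day $t$, $d_t$ requests arrive. Each receives a slot in one of the sessions $t,t+1,\dots$, where *session* $t$ is the workday following day $t$. Period $t$ costs $c_a$ per patient in the book, plus $\mathtt{intra}(\mathbf x_t)$, where $\mathbf x_t\in\mathbb Z_+^n$ is the schedule of session $t$.

A session has $n$ slots of length $k$. Patients show up independently with probability $p$, and service times are i.i.d. with mean $\mu$. Let $X$ be the work brought by one appointment, which is zero for a no-show. Let $U$ be the number of walk-ins in a slot and $W_i$ the workload at the end of slot $i$. Then

$$\mathtt{intra}(\mathbf x)=c_i\,(nk-n\mu\mathbb EU-p\mu|\mathbf x|)+(c_i+c_o)\mathbb EW_n+G(\mathbf x).$$

Here $c_i$ and $c_o$ price idle time and overtime. The waiting cost is

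$$G(\mathbf x)=\sum_{l=1}^n\big[(c_spx_l+c_u\mathbb EU)\,\mathbb EW_{l-1}+\chi(x_l)\big],$$

with $\chi(j)=\tfrac12c_s\mu p^2j(j-1)+c_u\mu\big(pj\,\mathbb EU+\tfrac12\mathbb E[U(U-1)]\big)$. All cost coefficients are nonnegative. For every session length, $G$ is nonnegative and nondecreasing. It is also multimodular (Zacharias and Yunes 2020; Theorem B.1 in ZLB).

**Assumption 1.** Walk-in counts are i.i.d. across slots, with $\mu\mathbb EU<k$. Service times and $U$ have finite moments of all orders. Moreover, $\operatorname{Var}X>0$ and $c_s>0$.

**Assumption 2.** Days are i.i.d. At each request, the scheduler has a forecast $\hat r\ge0$ of the number $r$ of requests still to come that day. For some $\lambda>0$, $\alpha\in[\frac12,1)$, and random variables $\Xi_t\ge0$ with $\mathbb E\,\Xi_t^4\le M$,

$$|d_t-\lambda|\le\lambda^\alpha+\Xi_t,\qquad|\hat r-r|\le r^\alpha+\Xi_t\quad\text{at every request of day }t.$$

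A Poisson stream with daily mean $\lambda$ satisfies Assumption 2 with $\alpha=0.6$ and an absolute constant $M$, where $\hat r$ is the expected number still to come (Appendix A). ZLB's dynamic program reveals $d_t$ before booking, so there one can take $\hat r=r$.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $k$, $p$, the service and walk-in distributions, the cost coefficients, $\gamma$, $\alpha$, and $M$. **They never depend on $n$ or $\lambda$.**

### 3.2. Allocation Scheduling Benchmark

Let $V$ be the optimal expected cost of ZLB's dynamic program and $V^r$ the cost of ROIS. Let $V^w$ be the optimal cost of a wait-list that promises nothing and chooses $\mathbf x_t$ after observing $d_t$. Then $V^w\le V^r\le V$.

Serving a patient in session $t$ saves all of that patient's later delay costs. Hence every policy has cost

$$V_0-\mathbb E\sum_{t\ge1}\gamma^{t-1}F(\mathbf x_t),\qquad F(\mathbf x)=L|\mathbf x|-G(\mathbf x)-(c_i+c_o)\mathbb EW_n,\tag{1}$$

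where $L=\gamma c_a/(1-\gamma)+c_ip\mu$ and $V_0$ does not depend on the policy. We call $F$ the *reward*. We write $b_t=|\mathbf x_t|$, and $s_t=\sum_{\tau\le t}(d_\tau-b_\tau)$ for the backlog.

## 4. A Separable Description of the Intraday Cost

For rates $\boldsymbol\rho\in\mathbb R_+^n$ with partial sums $Y_i$, and $\theta$ uniform on $[0,1)$, define the *rounding*

$$x_i^\theta=\lfloor Y_i+\theta\rfloor-\lfloor Y_{i-1}+\theta\rfloor,\qquad G(\boldsymbol\rho)=\mathbb E_\theta\,G(\mathbf x^\theta).$$

This is the standard extension of a multimodular function, and it is convex (Altman et al. 2000). The queue saturates at the rate $\rho_c=(k-\mu\mathbb EU)/(p\mu)$.

**Lemma 1.** *The limit $\beta(\rho)=\lim_nG(\rho,\dots,\rho)/n$ exists for $0\le\rho<\rho_c$. It is convex and nondecreasing, and it tends to infinity as $\rho\uparrow\rho_c$.*

Let $\rho^*$ maximize $L\rho-\beta(\rho)$. Fix a rational $\bar\rho\in(\rho^*,\rho_c)$ and a power of two $Q_0$ at least as large as its denominator. For $Q\ge Q_0$, let $\mathcal F_Q$ be the set of fractions in $[0,\bar\rho]$ with denominator at most $Q$. Consecutive members of this Farey set are at least $Q^{-2}$ apart. Let $\beta_Q$ be the linear interpolation of $\beta$ on $\mathcal F_Q$.

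**Lemma 2.** *(i) On $[0,\bar\rho]$, we have $\beta\le\beta_Q\le\beta+\varepsilon_Q$, where $\varepsilon_Q$ decays faster than every power of $Q$.*

*(ii) For all $\boldsymbol\rho\in[0,\bar\rho]^n$,*

$$n\beta(|\boldsymbol\rho|/n)-C\le G(\boldsymbol\rho)\le\sum_i\beta(\rho_i).$$

The upper bound in (ii) has no error term, so the scheduler may change rates in every slot without a switching charge. The lower bound extends to all schedules, including irregular and overloaded ones. Let $\varphi(y)=\max\{L\rho-\beta(\rho):0\le\rho\le\min(y,\bar\rho)\}$.

**Lemma 3.** *Every $\mathbf x\in\mathbb Z_+^n$ satisfies $F(\mathbf x)\le n\varphi(|\mathbf x|/n)+C$.*

## 5. A Real-Time Scheduling Paradigm

Our policy, *Farey-rate scheduling* (FRS), consists of a slot rule and a date rule. Set $a=(1+\alpha)/2$ and $\delta=(1-a)/4$. Let $Q(u)$ be the largest power of two not exceeding $\max(Q_0,u^\delta)$.

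### 5.1. Choosing the Time

Each session draws its own $\theta$ and fixes its rates $\rho_1,\rho_2,\dots$ in order. Suppose that $i$ rates have been fixed when the session's $j$th booking arrives, together with a forecast $\hat b_j$ of the session's final size.

**Algorithm 1 (Slot rule).**

1. While $i<n$ and $Y_i<j$, put $u=n-i$, let $\rho_{i+1}$ be a point of $\mathcal F_{Q(u)}$ nearest to $(\hat b_j-Y_i)/u$, and increase $i$ by one.
2. If $Y_i\ge j$, assign the first slot $l$ with $Y_l+\theta\ge j$. Otherwise, assign slot $n$.

**Proposition 1.** *Let $A,D\ge1$. Suppose that a session receives $b$ bookings, that $b$ and the forecasts do not depend on $\theta$, and that*

$$|\hat b_j-b|\le A(b-j)^a+D\qquad(1\le j\le b).$$

*Then, for every $b^\circ\in[0,\bar\rho n]$ with $|b-b^\circ|\le D$,*

$$\mathbb E_\theta F(\mathbf x)\ge Lb^\circ-n\beta(b^\circ/n)-C_AD^4,$$

*where $C_A$ may also depend on $A$.*

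### 5.2. Choosing the Date

Put $Q=Q(n)$, and define $\psi$ as $\varphi$ with $\beta_Q$ in place of $\beta$. Then $\psi$ is concave and piecewise linear, with slopes in $[0,L]$. Let $\kappa^*$ be its smallest maximizer, and let $\kappa$ be a point of $\mathcal F_Q\cap[0,\kappa^*]$ nearest to $\lambda/n$.

Let $v_-\ge v_+$ be the left and right slopes of $\psi$ at $\kappa$, with $v_-=v_+$ if $\kappa=0$. Set $K=\lfloor n\kappa\rfloor+1$. Because $0\in\mathcal F_Q$, we have $K\le2\lambda+1$. Define

$$H(b)=n\psi(\kappa)+v_-\min(b-K,0)+v_+(b-K)^+.$$

Let $J$ be the optimal expected discounted reward of the wait-list problem in which serving $b$ patients earns $H(b)$.

**Lemma 4.** *(i) $V^w\ge V_0-J-C$.*

*(ii) For some $q^*\in\mathbb Z_+\cup\{\infty\}$, the value $J$ is attained by leaving $\min\{q^*,(z-K)^+\}$ of $z$ waiting patients unserved.*

*(iii) Put $q=\infty$ if $\kappa=\kappa^*$, and $q=\min(q^*,\lfloor\lambda^a\rfloor)$ otherwise. The policy that leaves $\sigma(z)=\min\{q,(z-K)^+\}$ patients unserved earns at least $J-C$.*

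We call the policy in (iii) the *reference policy* and denote its session sizes by $\bar b_t$. The date rule imitates it in real time.

**Algorithm 2 (Date rule).** Consider a request on day $\tau$.

- *Case I: $\kappa=\kappa^*$.* Use the first session $t\ge\tau$ with fewer than $K$ patients. If this is its $j$th booking, pass the forecast $\min\{K,\ j+\hat r+(t-\tau)\lambda\}$ to the slot rule.
- *Case II: $\kappa<\kappa^*$.* Suppose that this is the day's $l$th request and that $m$ earlier ones were deferred. Put $\hat z=s_{\tau-1}+l+\hat r$. If $\sigma(\hat z)-m>\hat r/2$, *defer* the request to session $\tau+1$, with forecast $\lambda$. Otherwise, *book* it in session $\tau$, with forecast $\hat z-\sigma(\hat z)$.

A deferred patient also receives a slot immediately. The test in Case II interleaves deferrals with bookings, so a session does not run out of slots while its final size is still uncertain.

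Let $\kappa^-$ be the predecessor of $\kappa$ in $\mathcal F_Q$, or $0$ if $\kappa=0$. Let $\kappa^+$ be its successor in Case II, and let $\kappa^+=\kappa$ in Case I. Define

$$D_t=t^{1/(a-\alpha)}+\sum_{\tau\le t}\Xi_\tau.$$

**Lemma 5.** *On every sample path, session $t$ satisfies:*

*(i) $|b_t-\bar b_t|\le CD_t$;*

*(ii) $b_t$ lies within $CD_t$ of the interval $[n\kappa^-,n\kappa^+]$;*

*(iii) $|\hat b_j-b_t|\le C(b_t-j)^a+CD_t$ for every booking $j$.*

### 5.3. Performance Guarantee

**Theorem 1.** *Under Assumptions 1 and 2, FRS assigns each request an irrevocable date and time on arrival, and*

$$V^w\le V^r\le V\le V^{\mathrm{FRS}}\le V^w+C$$

*for all $n$ and $\lambda$.*

If $c_a>0$, then $V^w\ge c_a\mathbb Ed_1/(1-\gamma)$, so the relative gap is $O(1/\lambda)$. The policy is specified by $\bar\rho$, the values of $\beta$ at $O(n^{2\delta})$ fractions, and a one-dimensional dynamic program for $q^*$.

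## 6. Contrast of FRS and Sequentially Refinable Scheduling

A *template* is a sequence $\mathbf 0=\mathbf y_0\le\mathbf y_1\le\cdots$ in $\mathbb Z_+^n$ with $|\mathbf y_b|=b$. A policy *follows* the template if $\mathbf x_t=\mathbf y_{b_t}$ for all $t$. Its choice of dates is unrestricted. SRIS follows a template that does not depend on $\lambda$.

Consider the following instance, which is close to that of ZLB's experiments:

- Slots last 15 minutes, $p=0.8$, and there are no walk-ins.
- Consultations last 15, 30, or 45 minutes with probabilities $\frac14,\frac12,\frac14$.
- Costs per minute are $c_i=c_o=1$ and $c_s=0.1$.
- Demand is Poisson, and $c_a\ge0$ and $\gamma\in(0,1)$ are arbitrary.

Theorem 1 applies to this instance.

**Theorem 2.** *In this instance, there are $c,\eta>0$ such that the following hold for all sufficiently large $n$.*

*(i) If $\lambda=n/3+n^{2/3}$, every policy that follows a template costs at least $V+c\sqrt n$.*

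*(ii) For every template, there is a $\lambda\in\{(\frac13+\eta)n,(\frac13+2\eta)n\}$ at which every policy following it costs at least $V+cn$. At both demand levels, $V=O(n)$.*

In particular, the relative gap of SRIS does not vanish uniformly in $\lambda$ as sessions grow. FRS avoids these bounds because the order in which it gives out slots responds to the forecasts.

## 7. Conclusion

In the homogeneous queueing model, promising times in real time has a bounded cost, whereas fixing the order of slots can have an unbounded cost.

We have not evaluated the constant in Theorem 1, and it depends on the slot length and the discount factor. We therefore make no claim that FRS outperforms SRIS at 32 slots. The proof also needs time homogeneity and the short memory of a stable queue. It does not cover time-varying walk-in rates or arbitrary multimodular costs.

## Appendix A. Proofs

**Poisson requests satisfy Assumption 2.** Measure time backward from the end of the day, in units of expected requests. The requests then form a unit Poisson process $N(w)$. By Chernoff's bound and a union bound over unit intervals,

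$$\Xi'=\sup_{w\ge0}\big(|N(w)-w|-w^{0.55}\big)^+$$

has finite moments of all orders. At a request, $\hat r=w$ and $r=N(w-)$. Hence $w\le2r+C(1+\Xi')$, and so $|\hat r-r|\le r^{0.6}+C(1+\Xi')$. The bound on $d_t=N(\lambda)$ is immediate. □

**Proof of Lemmas 1 and 2.** The law of a rounding on consecutive slots depends only on the rates in those slots, because $Y_i+\theta$ is uniform modulo one. We use this fact throughout.

*Step 1: Short memory.* Fix any $\bar\rho<\rho_c$ and rates in $[0,\bar\rho]$. The rounding puts at most $\bar\rho m+1$ patients in any $m$ consecutive slots. Condition on $\theta$. Then $W_i=\max_{0\le m\le i}S_m$, where $S_m$ is the work arriving in slots $i-m+1,\dots,i$, minus $km$. We have

$$\mathbb ES_m\le p\mu-p\mu(\rho_c-\bar\rho)m.$$

The sum $S_m$ has $m$ independent terms with uniformly bounded moments of each order. Thus $\mathbb E|S_m-\mathbb ES_m|^h\le C_hm^{h/2}$ for every $h\ge2$, and Markov's inequality gives $\mathbb ES_m^+\le C_hm^{1-h/2}$.

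It follows that $\mathbb EW_i\le C$. It also follows that erasing everything before slot $i-Q+1$ lowers the cost of slot $i$ by at most

$$\varepsilon_Q=C\sum_{m\ge Q}\sup\mathbb ES_m^+,$$

where the supremum is over all such roundings. This quantity decays faster than every power of $Q$.

*Step 2: The function $\beta$.* Let $g_Q(\rho)$ be the expected cost of slot $Q$ at the constant rate $\rho$. It is continuous in $\rho$ and nondecreasing in $Q$. Its limit is $\beta$, and $\beta-\varepsilon_Q\le g_Q\le\beta$ on $[0,\bar\rho]$. Convexity of $\beta$ is inherited from $G$. Together with $\beta\ge\beta(0)$, it gives monotonicity.

At the rate $\rho_c$, the sum $S_{Q-1}$ has mean at least $-p\mu$, variance at least $cQ-C$, and fourth central moment at most $CQ^2$. Hölder's inequality gives $\mathbb EW_{Q-1}\ge c\sqrt Q-C$ for every $\theta$. Hence $g_Q(\rho_c)\to\infty$. Since $g_Q$ is continuous and $g_Q\le\beta$, the function $\beta$ is unbounded. This proves Lemma 1.

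*Step 3: Interpolation.* As $\rho$ moves between consecutive fractions of denominator at most $Q$, the integers $\lfloor i\rho\rfloor$, $i\le Q$, do not change. Neither does the order of the fractional parts of $i\rho$. Each rounding of the first $Q$ slots therefore has a probability that is affine in $\rho$. So $g_Q$ is affine between consecutive points of $\mathcal F_Q$, and $\beta_Q\le g_Q+\varepsilon_Q\le\beta+\varepsilon_Q$. Convexity gives $\beta\le\beta_Q$.

*Step 4: Supermodularity.* Multimodularity means that $G$, as a function of the cumulative counts $(Y_0,\dots,Y_n)$, is submodular (Murota 2005). Rounding commutes with coordinatewise minimum and maximum, so the extension is also submodular in these coordinates.

Fix $i<i'$ and $h,h'\ge0$. Apply submodularity to $Y$ and to the vector obtained from it by lowering $Y_0,\dots,Y_{i-1}$ by $h$ and raising $Y_{i'},\dots,Y_n$ by $h'$. This gives

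$$G(\boldsymbol\rho+h\mathbf e_i)+G(\boldsymbol\rho+h'\mathbf e_{i'})\le G(\boldsymbol\rho)+G(\boldsymbol\rho+h\mathbf e_i+h'\mathbf e_{i'}).$$

Thus $G$ is supermodular in the rates.

*Step 5: Periodization.* Let $\Gamma(\boldsymbol\rho)=\lim_jG(\boldsymbol\rho^{(j)})/j$, where $\boldsymbol\rho^{(j)}$ consists of $j$ consecutive copies of $\boldsymbol\rho$. The cost of the $j$th copy is nondecreasing in $j$, so Step 1 shows that the limit exists and

$$G\le\Gamma\le G+\sum_Q\varepsilon_Q.$$

The function $\Gamma$ is convex and supermodular, and it equals $n\beta(\rho)$ at a constant vector. It is invariant under cyclic shifts, because $j$ copies of a shift occur consecutively within $j+1$ copies of the original.

Jensen's inequality over the $n$ shifts gives $\Gamma(\boldsymbol\rho)\ge n\beta(|\boldsymbol\rho|/n)$.

For the upper bound, write the $n$ shifts as the rows of a matrix. Run a sorting network on the rows, replacing each compared pair by its coordinatewise minimum and maximum. By supermodularity, the sum of $\Gamma$ over the rows never decreases. Every column is a permutation of $\rho_1,\dots,\rho_n$, so the final rows are constant. Hence $n\Gamma(\boldsymbol\rho)\le\sum_in\beta(\rho_i)$. □

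**Proof of Lemma 3.** It suffices to bound $L|\mathbf x|-G(\mathbf x)$. Removing a patient from slot $i$ lowers $G$ by at least $c_s\mu p^2(x_i-1)$. Since $\varphi$ is nondecreasing, we may assume that all $x_i\le B:=1+L/(c_s\mu p^2)$.

Put $y=|\mathbf x|/n$ and $\rho=\min(y,\rho^*)$. Fix a constant $\epsilon\in(0,1)$ with $\rho^*+\epsilon B\le\bar\rho$. The vector $(1-\epsilon)\rho\mathbf 1+\epsilon\mathbf x$ lies in $[0,\bar\rho]^n$. Convexity and Lemma 2(ii) give

$$(1-\epsilon)n\beta(\rho)+\epsilon G(\mathbf x)\ge n\beta\big(\rho+\epsilon(y-\rho)\big)-C\ge n\beta(\rho)+\epsilon nL(y-\rho)-C.$$

The last step holds because either $y=\rho$ or $\rho=\rho^*$. Rearranging yields

$$L|\mathbf x|-G(\mathbf x)\le n\big(L\rho-\beta(\rho)\big)+C/\epsilon=n\varphi(y)+C/\epsilon.\qquad\square$$

**Proof of Proposition 1.** Constants here may depend on $A$. For the analysis, fix any rates left undetermined at the end by the same rule, with forecast $b$. No rate depends on $\theta$. Let

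$$\omega_u=(b^\circ-Y_{n-u})/u$$

be the rate that hindsight would use in the last $u$ slots. Since $1-2\delta>a\ge\frac12$, there is an integer $u_0$ with $4\le u_0\le CD^2$ such that every $u>u_0$ satisfies

$$Q(u)\le u^\delta,\qquad A(\bar\rho u+D)^a+2D\le u^{1-2\delta}/4.$$

*Claim.* Suppose that $u>u_0$ and $\omega_u\in[0,\bar\rho]$, and let $\rho=\rho_{n-u+1}$. Then $\rho$, $\omega_u$, and $\omega_{u-1}$ lie in one closed interval between consecutive points of $\mathcal F_{Q(u)}$.

If $\rho$ is fixed at booking $j$, then $Y_{n-u}<j$, so $b-j\le\bar\rho u+D$. The estimate $\hat\omega=(\hat b_j-Y_{n-u})/u$ therefore satisfies

$$|\hat\omega-\omega_u|\le1/(4Q(u)^2).$$

The same bound holds for a rate fixed with forecast $b$.

Suppose that $\omega_u>\rho$, and let $\rho+h$ be the next point of $\mathcal F_{Q(u)}$, so that $h\ge Q(u)^{-2}$. Because $\rho$ is nearest to $\hat\omega$, we have $\hat\omega\le\rho+h/2$. Thus $\omega_u\le\rho+3h/4$, and

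$$\omega_{u-1}-\rho=\frac u{u-1}(\omega_u-\rho)\in[0,h].$$

The case $\omega_u<\rho$ is symmetric, and the case of equality is immediate. This proves the claim.

By induction from $\omega_n=b^\circ/n$, the claim applies to all $u$ with $u_0<u\le n$. Since $u\omega_u=\rho+(u-1)\omega_{u-1}$, it gives the identity

$$u\beta_{Q(u)}(\omega_u)=\beta(\rho_{n-u+1})+(u-1)\beta_{Q(u)}(\omega_{u-1}).$$

We sum this identity over $u$. When $Q(u)$ drops to $Q'=Q(u-1)$, changing the interpolant costs at most $u\varepsilon_{Q'}\le C(Q')^{1/\delta}\varepsilon_{Q'}$. These errors have a bounded sum over powers of two, and likewise $n\varepsilon_{Q(n)}\le C$. The last $\min(n,u_0)$ rates contribute at most $u_0\beta(\bar\rho)$. Lemma 2(ii) now gives

$$G(\boldsymbol\rho)\le\sum_i\beta(\rho_i)\le n\beta(b^\circ/n)+CD^2.$$

The actual schedule satisfies $\mathbf x\le\mathbf x^\theta+o\,\mathbf e_n$, where

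$$o=(b-\lfloor Y_n\rfloor)^+\le D+1+\bar\rho u_0\le CD^2.$$

This also holds when $n\le u_0$. Under $\mathbf x^\theta$, expected workloads are bounded by Step 1 above. Adding $o$ patients to the last slot therefore adds at most $C(1+o)^2$ to $G$ and leaves $\mathbb EW_n\le C(1+o)$. Finally, $Lb\ge Lb^\circ-LD$. □

**Proof of Lemma 4.** Concavity of $\psi$ and $|K-n\kappa|\le1$ give

$$n\psi(b/n)\le H(b)+L\ \text{ for }b\ge0,\qquad n\psi(b/n)\ge H(b)-L\ \text{ for }b\in[n\kappa^-,n\kappa^+].\tag{2}$$

(i) Lemma 3, the bound $n\varepsilon_{Q(n)}\le C$, and (2) give $F(\mathbf x)\le H(|\mathbf x|)+C$. Now apply (1).

(ii) The value function satisfies

$$\mathcal J(z)=\max_{0\le s\le z}\{H(z-s)+\gamma\mathbb E\mathcal J(s+d)\}.$$

Value iteration shows that it is concave, with increments in $[0,v_-]$. A maximizer assigns the $z$ patients to the largest available increments. The first $K$ are served. The next $q^*$ wait, where $q^*$ counts the increments of $\gamma\mathbb E\mathcal J(\cdot+d)$ that are at least $v_+$. The rest are served. If $\kappa=\kappa^*$, then $v_+=0$ and $q^*=\infty$.

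(iii) Only the case $q=\lfloor\lambda^a\rfloor<q^*$ needs proof. Up to a constant,

$$H(b)=v_+b+(v_--v_+)\min(b,K).$$

The reference backlog $\bar s_t$ never exceeds the optimal backlog. For any policy,

$$\mathbb E\sum_t\gamma^{t-1}b_t=\mathbb E\sum_t\gamma^{t-1}d_t-(1-\gamma)\,\mathbb E\sum_t\gamma^{t-1}s_t,\tag{3}$$

so the reference policy loses nothing on the term $v_+b$.

It loses on the second term on day $t$ only if $\bar s_{t-1}+d_t<K$ and the cap $q$ was binding on an earlier day. Let $\tau<t$ be the last day with $\bar s_{\tau-1}+d_\tau-K>q$. The sum of $d_l-K$ over some interval of days ending at $\tau$ exceeds $q$. Its sum over days $\tau+1,\dots,t$ is below $-q$.

Use the first fact if $\lambda\le K$ and the second otherwise. Since these sums are integers,

$$\lambda^a<\sum_{l\le t}|d_l-\lambda|\le t\lambda^\alpha+D_t.$$

Hence $\lambda\le CD_t^2$, and the loss on that day is at most $LK\le CD_t^2$. Its expected discounted sum is bounded. □

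**Proof of Lemma 5.** *Case I.* Here $b_t=\bar b_t=\min(K,s_{t-1}+d_t)$, which proves (i).

For (ii), we have $b_t\le n\kappa+1$. If $\kappa>0$, then $\lambda\ge\lambda_0:=n(\kappa^-+\kappa)/2$. Moreover, $\lambda_0-n\kappa^-\ge cn^{1-2\delta}$ and $\lambda_0\le\bar\rho n$. Thus

$$d_t\ge\lambda_0-\lambda_0^\alpha-1-\Xi_t\ge n\kappa^--CD_t,$$

and $b_t\ge\min(K,d_t)$ completes (ii).

For (iii), consider booking $j$, made on day $\tau$. Put $m=r+d_{\tau+1}+\dots+d_t$ and $\hat m=\hat r+(t-\tau)\lambda$. Assumption 2 implies $\lambda^\alpha\le C(d_l^\alpha+1+\Xi_l)$ for every day $l$. Therefore

$$|\hat m-m|\le Ctm^\alpha+CD_t\le C(m^a+D_t),$$

where we used $tm^\alpha\le m^a+t^{1/(a-\alpha)}$.

With $h=K-j$, we have $b_t-j=\min(m,h)$ and $\hat b_j-j=\min(\hat m,h)$. If $m\le h$, then (iii) follows directly. If $m>h$, the error is

$$(h-\hat m)^+\le\big(Ch^a+C(m-h)^a-(m-h)+CD_t\big)^+\le C(h^a+D_t).$$

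*Case II.* On day $t$, put $f=\sigma(s_{t-1}+d_t)$ and $E=1+\Xi_t$. The number of deferrals that day is $s_t$. The maps $\sigma(z)$ and $z-\sigma(z)$ are 1-Lipschitz. So at each request, both $\sigma(\hat z)-f$ and $\hat r-r$ have absolute value at most $e=r^\alpha+\Xi_t$.

A deferral implies $f-m>r/2-3e/2\ge-CE$. Applying this to the last deferral, if there is one, gives $s_t\le f+CE$.

A booking implies $f-m\le r/2+3e/2$. The number of later deferrals is then $s_t-m\le3r/4+CE$. Hence the number $r'$ of later bookings that day satisfies

$$r\le4r'+CE.\tag{4}$$

At the last booking $r'=0$, so $f-s_t\le f-m\le CE$. If there is no booking, then $s_t=d_t\ge\lambda^a-CE\ge f-CE$. In all cases,

$$|s_t-\sigma(s_{t-1}+d_t)|\le CE.\tag{5}$$

Iterating (5) gives $|s_t-\bar s_t|\le CD_t$, which proves (i). It also gives $s_t\le\lambda^a+CD_t$, and so

$$|b_t-\lambda|\le C(\lambda^a+D_t).\tag{6}$$

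By the choice of $\kappa$, the number $\lambda$ lies at least $cn^{1-2\delta}$ below $n\kappa^+$. If $\kappa>0$, it lies at least that far above $n\kappa^-$. Since $\lambda\le\bar\rho n$ and $a<1-2\delta$, (6) implies (ii).

For (iii), a booking made on day $t$ has $r'=b_t-j$. By (5), its forecast error is at most $e+CE$, and (4) gives the required bound. A patient deferred from day $t-1$ has forecast $\lambda$ and

$$b_t-j\ge b_t-s_{t-1}\ge\lambda/2-CD_t.$$

For this patient, (iii) follows from (6). □

**Proof of Theorem 1.** Given $d_t$, a policy for ZLB's dynamic program can simulate the day's request stream and forecasts. Thus $V\le V^{\mathrm{FRS}}$.

Fix the requests and forecasts. The date rule does not use the variables $\theta$. By Lemma 5, Proposition 1 applies to session $t$ with $A=C$, $D=CD_t$, and some $b^\circ\in[n\kappa^-,n\kappa^+]$.

On $[0,\kappa^*]$, we have $\psi(\rho)=L\rho-\beta_Q(\rho)\le L\rho-\beta(\rho)$. Using (2), Lemma 5(i), and the fact that $H$ is $L$-Lipschitz, we obtain

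$$\mathbb E_\theta F(\mathbf x_t)\ge n\psi(b^\circ/n)-CD_t^4\ge H(\bar b_t)-CD_t^4.$$

The moment $\mathbb ED_t^4$ grows polynomially in $t$, so $\sum_t\gamma^{t-1}\mathbb ED_t^4\le C$. Equation (1) and Lemma 4 give

$$V^{\mathrm{FRS}}\le V_0-J+C\le V^w+C.\qquad\square$$

**Proof of Theorem 2.** Measure work in slots. Then $X$ takes the values $0,1,2,3$ with probabilities $0.2,0.2,0.4,0.2$, and $L\ge24$.

List the slots of the $b$ patients in nondecreasing order, and add the endpoints $-2$ and $n+3$. Let $h_0,\dots,h_b$ be the successive gaps, so that $h_0,h_b\ge3$ and $\sum_i(3-h_i)=3b-n-2$. The workload found by patient $i$ satisfies $w_1=0$ and $w_{i+1}=(w_i+X_i-h_i)^+$. Moreover, $G=1.2\sum_i\mathbb Ew_i$. Define

$$\Delta(\mathbf x)=\sum_{i=0}^b\Delta_i,\qquad\Delta_i=(h_i-3)^++\mathbb 1\{h_i\le1\}.$$

*Step 1: Nested schedules have irregular gaps.* If $\mathbf x\le\mathbf x'$, then

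$$|\mathbf x'|-|\mathbf x|\le\Delta(\mathbf x)+\Delta(\mathbf x').\tag{7}$$

Indeed, $j$ insertions split a gap $h$ into $j+1$ gaps. At most $\lfloor h/2\rfloor\le1+(h-3)^+$ of these have length at least two. Summing over the gaps of $\mathbf x$ proves (7).

*Step 2: Irregular gaps are costly.* Set $m_1=0$ and

$$m_{i+1}=\begin{cases}m_i/5+(3-h_i)/5+\mathbb 1\{h_i\le1\}/10,&h_i\le3,\\0,&h_i\ge4.\end{cases}$$

For $h_i\le3$, we have $\mathbb Ew_{i+1}\ge\mathbb Ew_i/5+\mathbb E(X-h_i)^+$. The last term equals $1.6,\ 0.8,\ 0.2,\ 0$ for $h_i=0,1,2,3$. By induction, $m_i\le\mathbb Ew_i$ and $m_i\le7/8$. In both cases of the recursion,

$$m_{i+1}-m_i/5\ge(3-h_i)/5+\Delta_i/40.$$

The right side is nonpositive for the two end gaps. Summing gives $G\ge0.3(3b-n)+\Delta/30-1$, which also holds for $b=0$. With $\Lambda(b)=Lb-0.3(3b-n)$, we obtain

$$F(\mathbf x)\le\Lambda(b)-\Delta(\mathbf x)/30+1.\tag{8}$$

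*Step 3: A nearly matching schedule.* Let $\ell\ge2$, and suppose that $j=3b-n$ satisfies $0\le j\le(b-1)/\ell$. Start in slot 1. Use $j$ blocks, each consisting of one gap of 2 followed by $\ell-1$ gaps of 3, and then use gaps of 3. The last patient is in slot $n-2$.

Put $\pi_i=\mathbb E2^{w_i}-1\ge\mathbb Ew_i$. We have $\mathbb E2^{X-3}=0.475$ and

$$2^{(w+v)^+}-1\le2^v(2^w-1)+(2^v-1)^+\qquad(w\ge0).$$

Hence a gap of 3 at least halves $\pi_i$, and a gap of 2 raises it by at most $1/5$. Thus $\pi_i\le1$ throughout, and $\pi_i\le2^{1-\ell}$ at the start of each block.

A block that starts empty has total expected workload at most $\sum_{i\ge1}5^{-i}=1/4$. Its initial workload adds at most $\ell2^{1-\ell}$ in expectation. The patients after the last block, and the overtime, contribute a bounded amount. Therefore

$$F\ge\Lambda(b)-3j\ell2^{-\ell}-C.\tag{9}$$

*Step 4: Comparison.* For each choice of $(\lambda,\ell)$ below, $b=d_t$ meets the condition of Step 3 except with probability smaller than every power of $1/n$. Consider the feasible policy that serves all requests the next day. It uses the schedule of Step 3 when possible and a single slot otherwise. The exceptional days contribute $o(1)$ in expectation, and the total cost is $O(n)$.

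The slope of $\Lambda$ exceeds 23. Compare this policy with one that follows a template, using (3), (8), and (9). With $c_0=\min\{1/30,\ 23(1-\gamma)\}$, the optimality gap of the template policy is at least

$$c_0\,\mathbb E[d_1-b_1+\Delta(\mathbf x_1)]-\frac{9(\lambda-n/3)\,\ell2^{-\ell}}{1-\gamma}-C.$$

Take two independent runs that follow the same template, with means $\lambda$ and $\lambda'$. Their first schedules are nested. By (7), their two gaps sum to at least

$$c_0\,\mathbb E|d_1-d_1'|-\frac{9(\lambda+\lambda'-2n/3)\,\ell2^{-\ell}}{1-\gamma}-C.\tag{10}$$

For (i), run the same policy twice, with $\lambda=\lambda'=n/3+n^{2/3}$ and $\ell=\lfloor n^{1/4}\rfloor$. The first term of (10) is of order $\sqrt n$, and the second tends to zero.

For (ii), fix $\ell\ge2$ with $27\ell2^{-\ell}\le c_0(1-\gamma)/2$, and put $\eta=1/(30\ell)$. Take $\lambda=(\frac13+\eta)n$ and $\lambda'=(\frac13+2\eta)n$. Then (10) is at least $c_0\eta n/2-C$. This holds for any two policies that follow the template, so at one of the two demand levels all such policies have a gap of at least $cn$. □
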